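# Infinitely many action regions for multi-armed bandit processes with tests and interventions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projects with hidden stages compete for a limited resource, and each of them can be left waiting, tested, or closed by an intervention. Sieb (2012) derives an index-based allocation rule with at most three action regions along every likelihood ratio ordered segment of beliefs. He assumes stable projects, no waiting costs, and tests that consume at least as much as interventions. We show that in three natural extensions of this result the number of regions need not even be finite. Our examples vary the belief of a stable project with two hidden stages and a binary test. Suppose that a test consumes less than $1-\beta$ times as much as an intervention, where $\beta$ is the discount factor, or that an arbitrarily small waiting cost is charged. Then the priority index can be nowhere monotone on an interval, and the index rule can have infinitely many action regions. Keeping all of Sieb's assumptions, we also construct for every $\beta$ a system of five projects in which every *optimal* allocation rule has infinitely many action regions. Such systems exist whether or not the projects are tied to their individually optimal plans.

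**Keywords:** Multi-armed bandit processes; Partially observable Markov decision processes; Index rules; Monotone policies; Counterexamples

## 1 Introduction

A decision rule for a partially observable process assigns an action to each of a continuum of beliefs. Structural results make such a rule manageable by reducing it to a few thresholds. When the actions are to wait, to test and to intervene, one hopes for three regions: wait if the project looks unpromising, intervene if it looks promising, and test in between.

Sieb (2012) carries this picture over to several projects that share a resource. Each project first receives the operational plan that is optimal for it alone. A priority index then determines which plans are executed in the current period. By his Theorem 5.2 and Proposition 5.2, the index of a project increases with its belief, and the allocation rule has at most three action regions, under the following assumptions.

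- **(A1)** The projects are stable, that is, waiting does not change the belief.
- **(A2)** There are no waiting costs.
- **(A3)** The resource consumptions of a test and of an intervention satisfy $c_T\ge c_I$.

Three improvements suggest themselves. One would like to remove (A3), since a diagnosis usually needs fewer resources than a treatment. One would like to remove (A2), since waiting costs are a distinctive part of the model. Above all, one would like to have the result for the optimal allocation rule in place of the heuristic. In each case a bound larger than three would still be useful.

In this paper, we show that no such bound exists, because a single finite system can have infinitely many action regions. The project whose belief we vary is stable and has two hidden stages. Its test either triples or halves the odds of the better stage.

i) If $c_T<(1-\beta)c_I$ and there are no waiting costs, the index can be nowhere monotone on an interval, and the index rule for two projects can alternate infinitely often between waiting and testing (Theorem 5.1 a). Taking $\beta$ small covers every violation of (A3).

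ii) If (A3) holds, the same can happen for every $\beta$ and arbitrarily small waiting costs (Theorem 5.1 b).

iii) For every $\beta$ there are five projects, all satisfying (A1)–(A3), for which every optimal allocation rule alternates infinitely often (Theorem 5.2). We prove this both for Sieb's allocation problem, in which the operational plans are binding, and for the unrestricted problem.

We also determine what survives without (A3). In the absence of waiting costs, an index that is monotone for equal consumptions stays monotone up to the factor $c_I/c_T$, and no smaller factor works for all $\beta$ (Proposition 5.1).

The examples share one mechanism. A threshold of a plan causes a jump or a corner in a value function. Every belief from which a sequence of test results leads exactly to the threshold inherits this singularity, and such beliefs are dense because $\log 3/\log 2$ is irrational. We then tune the competing projects so that infinitely many singularities affect the decision.

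**Outline** Section 2 reviews earlier work, and section 3 describes the model. Section 4 determines the operational plan and the index of the project used in our examples. Section 5 gives two criteria for infinitely many sign changes and applies them to the index rule and to the optimal rule. Section 6 concludes.

**Notation.** The words increasing and monotone are meant in the weak sense. We write $v(t\pm)$ for one-sided limits and $v^+$ for $\max\{v,0\}$. The likelihood ratio order is denoted by $\le_{lr}$.

## 2 Related Literature

Our results concern both bandit indices and the shape of inspection policies.

### Multi-armed bandit processes

When one project is served at a time and the others are frozen, an index rule is optimal (Gittins, 1979). Krishnamurthy and Wahlberg (2009) give conditions under which the index of a partially observable project is monotone in the likelihood ratio order, so that the optimal rule is monotone as well. When several projects can be served together, index rules are optimal only under further conditions (Pandelis and Teneketzis, 1999). Whittle (1988) and Glazebrook and Minty (2009) define indices through a price for the resource, and Sieb (2012) follows this approach. The suboptimality of index rules leaves open whether an optimal rule still has a simple shape. Theorem 5.2 shows that it need not.

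### Action regions in inspection models

With perfect inspections, four regions suffice in the maintenance models of Ross (1971) and Ohnishi et al. (1986). With imperfect information, Monahan (1980) gives an example whose test region is not convex. Banerjee and Veeravalli (2012) report a numerical change detection example with three thresholds. In these examples the hidden stage keeps changing while the decision-maker waits, and only a few regions are exhibited. Over a finite horizon, finitely many regions on a segment always suffice (Smallwood and Sondik, 1973). We know of no earlier example with infinitely many regions under the likelihood ratio assumptions used here.

That a continuous nowhere monotone function takes some values infinitely often is classical (Padmavally, 1953). Lemma 5.1 is a version of this fact that permits jumps, and Lemma 5.2 is an analogue for lines in place of levels. We prove both.

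## 3 The model

### Projects and resources

We use the model of Sieb (2012). A project has live stages $1,\dots,N-1$ and a terminal stage $N$. There are three actions.

- Waiting earns and consumes nothing.
- A test consumes $c_T>0$ and earns a reward, of either sign, that is the same in all live stages.
- An intervention consumes $c_I>0$, earns a reward that increases with the live stage, and terminates the project.

After each action the stage moves according to a transition matrix, and an observation is drawn. All transition and observation matrices are required to have nonnegative $2\times2$ minors. The projects are independent, their total consumption in a period is at most $C$, and rewards are discounted by $\beta\in(0,1)$.

The model also allows spontaneous termination, which our examples do not use. In all of them, waiting preserves the stage and gives the same observation in every live stage, so (A1) holds. Termination is always observed.

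### Operational plans and waiting costs

The *operational plan* of a project is an optimal decision rule for that project alone, with no resource constraint. Sieb uses prohibitive penalty costs to ensure that a project either follows its plan or waits. In this case we call the plans *binding*. Without the penalty costs, we call the allocation problem *unrestricted*.

The waiting time $w$ of a project grows by one if the project waits although its plan prescribes an active action. Otherwise it is reset to zero. A bounded increasing cost $k(w)\ge0$ is charged in each period.

### The basic project

The *basic project* has two live stages, and a test does not change the stage. An intervention earns $-1$ in stage 1 and $+1$ in stage 2. A test costs a fee $\eta\ge0$. It is positive with probability $1/5$ in stage 1 and with probability $3/5$ in stage 2. The condition on the minors is satisfied.

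We represent a belief by the log-odds $t$ of stage 2, so that $\le_{lr}$ is the usual order of the reals. The probability of stage 2, the expected intervention reward and the probability of a positive test are
$$\xi(t)=\frac{e^t}{1+e^t},\qquad r(t)=2\xi(t)-1,\qquad \rho(t)=\frac{1+2\xi(t)}5 .$$
Put $u=\log3$, $d=\log2$ and $\Gamma=\mathbb Zu+\mathbb Zd$. The expectation of a function $v$ after one test is
$$Pv(t)=\rho(t)\,v(t+u)+(1-\rho(t))\,v(t-d).$$
The operator $P$ maps increasing functions to increasing functions. If $v$ is convex as a function of $\xi$, then $Pv\ge v$ by Jensen's inequality. A *path* is a finite sequence of reals with steps $+u$ and $-d$.

### Counting action regions

**Definition 3.1.** A function *changes sign infinitely often* on an interval $S$ if $S$ contains infinitely many pairwise disjoint compact intervals at whose endpoints the function has strictly opposite signs.

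Suppose that a rule tests wherever such a function is positive and waits wherever it is negative. Then $S$ cannot be divided into finitely many intervals with a constant action. We say that the rule has *infinitely many action regions*.

## 4 Optimization

This section deals with the basic project only.

### 4.1 Operational planning

Waiting forever earns zero, so the value of the project alone satisfies
$$V=\max\{0,\;r,\;-\eta+\beta PV\}.$$

**Lemma 4.1.** *For all sufficiently small $\eta\ge0$ there are thresholds $-\infty\le t_1<0<t_2<\infty$ such that $V(t)=0$ exactly for $t\le t_1$, and $V(t)=r(t)$ exactly for $t\ge t_2$. The function $V$ is continuous and increasing. We have $t_1=-\infty$ if and only if $\eta=0$. As $\eta\downarrow0$, the length $t_2-t_1$ increases strictly to infinity.*

*Proof.* The value of a fixed strategy, viewed as a function of past observations, is affine in $\xi$ with uniformly bounded coefficients. Hence $V$ is convex and continuous in $\xi\in[0,1]$. Since $0\le V\le\xi$, it is increasing. The sets $\{V=0\}$ and $\{V=r\}$ are closed intervals containing $\xi=0$ and $\xi=1$, respectively. A test is worth at most $-\eta+\beta\xi$. Thus $t_2<\infty$, and $t_1>-\infty$ if $\eta>0$.

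Given $t$, choose $n$ with $t+nu>0$. Testing $n$ times and intervening if all results are positive earns at least $(\beta/5)^nr(t+nu)-n\eta$. This is positive for small $\eta$. Hence $t_1\to-\infty$ as $\eta\downarrow 0$, and $t_1=-\infty$ for $\eta=0$. Once $t_1<0$, we have $V(0)>0=r(0)$ and therefore $t_2>0$.

On $[t_1,t_2]$ a test is worth at least $r^+$. Lowering $\eta$ strictly raises the value of a test everywhere. The old closed interval is therefore contained in the new open one. □

The operational plan waits for $t\le t_1$, tests on $(t_1,t_2)$, and intervenes for $t\ge t_2$.

### 4.2 Capacity allocation

To define the index, charge a price $\nu$ per resource unit and keep the plan binding. The *priority index* $J$ is the price at which the planned active action and waiting are equally good. The *index rule* executes the plans in decreasing order of their indices, as long as the indices are positive and resources remain.

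We use the waiting costs $k(0)=0$ and $k(w)=k_0\ge0$ for $w\ge1$. Put
$$K=\frac{\beta k_0}{1-\beta},\qquad \bar c=\frac{\max\{c_T,c_I\}}{1-\beta}.$$
Let $U_\nu$ be the unique bounded solution of the contraction equation
$$U_\nu(t)=\begin{cases}0,&t\le t_1,\\ \max\{Q_\nu(t),-K\},&t>t_1,\end{cases}
\qquad
Q_\nu(t)=\begin{cases}-\eta-\nu c_T+\beta PU_\nu(t),&t_1<t<t_2,\\ r(t)-\nu c_I,&t\ge t_2.\end{cases}\tag{1}$$

**Lemma 4.2.** *For $t>t_1$, the index does not depend on $w$, and $J(t)$ is the unique root $\nu$ of $Q_\nu(t)=-K$. For $\nu\ge0$ we have $U_\nu\le V$ and*
$$Q_\nu\ge V-\nu\bar c\ \text{ on }(t_1,\infty),\qquad Q_\nu\le V-\nu c_T\ \text{ on }(t_1,t_2).\tag{2}$$
*The functions $U_\nu$, $Q_\nu$ and $J$ have one-sided limits and are continuous outside $\{t_1,t_2\}+\Gamma$. The limit $J(t\pm)$ is the unique root of $Q_\nu(t\pm)=-K$.*

*Proof.* Insert $-k(w)+U_\nu(t)$ into the optimality equation of the priced problem. For $t>t_1$, apart from the common term $-k(w)$, the planned action is worth $Q_\nu(t)$ and waiting is worth
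$$-(1-\beta)K+\beta\max\{Q_\nu(t),-K\}.$$
The larger of these two values is $U_\nu(t)$, and they agree exactly when $Q_\nu(t)=-K$. For $t\le t_1$ the project waits at no further cost. So $-k(w)+U_\nu(t)$ is the value function.

As a value function, $U_\nu(t)$ is a supremum of affine functions of $\nu$ with slopes in $[-\bar c,0]$. The difference quotients of $Q_\nu(t)$ in $\nu$ therefore lie in $[-\bar c,-c_T]$ on $(t_1,t_2)$, and they equal $-c_I$ for $t\ge t_2$. This gives a unique root. Since $U_0=V$ solves (1), it also gives the inequalities.

Value iteration for (1), started at zero, preserves the existence of one-sided limits and continuity outside $\{t_1,t_2\}+\Gamma$. Uniform convergence passes these properties to $U_\nu$ and $Q_\nu$. The bounds on the difference quotients pass them to the root $J$ and identify its one-sided limits. □

## 5 Structural results

### 5.1 Criteria for infinitely many sign changes

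Call a function $F$ *erratic* on an open interval $S$ if it has a dense set $E\subset S$ of continuity points such that $F$ is not monotone on $E\cap S'$ for any open subinterval $S'$.

**Lemma 5.1.** *If $F$ is erratic on $S$, then $F-m$ changes sign infinitely often on $S$ for some $m\in\mathbb R$.*

*Proof.* Start with $S_0=S$ and $L_0=\mathbb R$. Suppose that $S_n$ and $L_n$ are open intervals with $F(S_n)\subset L_n$. There are three points of $E\cap S_n$ such that the value at the middle one is strictly above both other values or strictly below both. The function $F$ is continuous at the outer points and is not constant on $E$ near them. Moving one of them slightly, we may assume that the three values are distinct.

One outer point $e$ now has a value strictly between the values at the other two points. These two points span a compact interval $I_n$ that does not contain $e$. Choose an open interval $L_{n+1}\ni F(e)$ whose closure lies strictly between their values. Then choose an open interval $S_{n+1}\subset S_n\setminus I_n$ around $e$ with $F(S_{n+1})\subset L_{n+1}$.

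The intervals $I_n$ are pairwise disjoint. The intervals $L_n$ have a common point $m$, since $L_{n+1}$ has compact closure in $L_n$. The function $F-m$ has opposite signs at the endpoints of every $I_n$. □

Without binding plans the value functions are convex, so they have no jumps. The next criterion uses corners instead.

**Lemma 5.2.** *Let $F$ and $G$ be convex and strictly increasing on an open interval. Suppose that the corners of $F$ at which $G$ is differentiable are dense, and that the corners of $G$ at which $F$ is differentiable are dense. Then $F-\lambda G-m$ changes sign infinitely often for some $\lambda>0$ and $m\in\mathbb R$.*

*Proof.* The function $H=F\circ G^{-1}$ has positive one-sided derivatives $H'_\pm=(F'_\pm/G'_\pm)\circ G^{-1}$. It has a dense set of convex corners, where $H'_-<H'_+$, and a dense set of concave corners, where $H'_->H'_+$. Let $\ell_y$ be its right tangent at $y$. Identify a line with its slope and intercept. Then $y\mapsto\ell_y$ is right-continuous, because right derivatives of convex functions are.

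Let $\Omega_0$ be the set of lines with positive slope, and let $y_0$ be arbitrary. Suppose that $\Omega_n$ is open and contains $\ell_{y_n}$. Choose a concave corner $y>y_n$ so close to $y_n$ that $\ell_y\in\Omega_n$. Just to the left of $y$ there is a point $p>y_n$ with $H(p)<\ell_y(p)$.

Next choose a convex corner $y_{n+1}>y$ so close to $y$ that $\ell=\ell_{y_{n+1}}$ belongs to $\Omega_n$ and still satisfies $H(p)<\ell(p)$. Just to the left of $y_{n+1}$ there is a point $p'>y$ with $H(p')>\ell(p')$. Let $\Omega_{n+1}$ be an open neighbourhood of $\ell$, with compact closure in $\Omega_n$, on which both strict inequalities hold.

The intervals $[p,p']\subset(y_n,y_{n+1})$ from different steps are disjoint. Any line in the nonempty set $\bigcap_n\Omega_n$ provides $\lambda$ and $m$. □

We also need the fact that, from most beliefs, a small shift affects the intervention time only after very many tests.

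**Lemma 5.3.** *For almost every $t$ there are integers $n(\delta)$, defined for small $\delta>0$, with the following properties.*

*a) If $|t'-t|\le\delta$ and $i+j\le n(\delta)$, with $i,j\ge0$, then $t+iu-jd$ and $t'+iu-jd$ lie strictly on the same side of $t_2$.*

*b) For every $\gamma\in(0,1)$, we have $\gamma^{n(\delta)}=o(\delta)$ as $\delta\downarrow0$.*

*Proof.* The set of $t$ with $|t+iu-jd-t_2|<\varepsilon(i+j+1)^{-3}$ for some $i,j\ge0$ has measure at most $2\varepsilon\sum_{n\ge1}n^{-2}$. Almost every $t$ therefore lies outside this set for some $\varepsilon>0$. Let $n(\delta)$ be the largest $n$ with $\varepsilon(n+1)^{-3}>\delta$. □

We call such points $t$ *regular*.

### 5.2 The index-based allocation rule

**Theorem 5.1.** *Let $\beta\in(0,1)$. There are arbitrarily small fees $\eta>0$ for which the basic project has the following property. Suppose that either*

*a) $c_T<(1-\beta)c_I$ and $k_0=0$, or*

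*b) $c_T\ge c_I$ and $k_0>0$ is sufficiently small.*

*Then $J$ is erratic on an open interval $S\subset(t_1,t_2)$. In particular, it is monotone on no subinterval of $S$. Moreover, there are a capacity $C$ and a second project satisfying (A1)–(A3) such that the index rule has infinitely many action regions as the belief of the basic project runs through $S$.*

*Proof.* *Step 1: Choice of $S$.* By Lemma 4.1 and the countability of $\Gamma$, there are arbitrarily small $\eta>0$ with
$$t_2-t_1>u+2d,\qquad t_2-t_1\notin\Gamma .$$
Put $z=t_1+d/2$ and $\nu^*=V(z)/(2\bar c)>0$. By (2),
$$Q_\nu(t\pm)>0\qquad\text{for }t\ge z,\quad 0<\nu\le\nu^* .\tag{3}$$
Let $k_0$ be so small that $K<c_T\nu^*/2$. Choose $S=(t_1,s_0)$ with $t_1<s_0\le z$ and $V(s_0)<c_T\nu^*/2$. On $S$, (2) gives $(V+K)/\bar c\le J\le(V+K)/c_T$. Hence $J$ and its one-sided limits lie in $(0,\nu^*)$ at every point of $S$.

*Step 2: Paths to the thresholds.* For $l\in\{1,2\}$, let $S_l$ be the set of $s\in S$ from which some path reaches $t_l$ with all intermediate points in $[z,t_2)$. We show that $S_l$ is dense in $S$.

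The interval $Z=[z,z+u+d)$ lies in $[z,t_2)$. Map $t\in Z$ to $t+u$ if $t<z+d$, and to $t-d$ otherwise. This is the rotation of $Z$ by $u$ modulo $u+d$. Since $u/d$ is irrational, every point of $Z$ can be reached from a dense subset of $Z$ by a path inside $Z$.

Now $Z$ contains $t_1+d$, from which one step leads to $t_1$. It also contains $t_2-iu$ for some $i\ge1$, from which $i$ upward steps lead to $t_2$. Finally, $S+u\subset Z$. This proves the density.

*Step 3: Propagation of jumps.* Fix $\nu\in(0,\nu^*]$ and write $\Delta(t)=U_\nu(t+)-U_\nu(t-)$. By (1), $\Delta$ vanishes outside $[t_1,t_2]$. For $t\in(t_1,t_2)$,
$$Q_\nu(t+)-Q_\nu(t-)=\beta P\Delta(t),\qquad \Delta(t)=\theta(t)\,\beta P\Delta(t),\tag{4}$$
with some $\theta(t)\in[0,1]$. By (3), we may take $\theta(t)=1$ for $t\ge z$.

Suppose that $\Delta(t_l)>0$. The coset $t_l+\Gamma$ is closed under both steps and does not contain the other threshold. By (4), the supremum of the negative part of $\Delta$ on this coset is at most $\beta$ times itself. So $\Delta\ge0$ on the coset. Following a path of Step 2 backwards, we obtain $Q_\nu(s+)>Q_\nu(s-)$ for every $s\in S_l$. The case $\Delta(t_l)<0$ is symmetric.

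Now take $\nu=J(s-)$ and use Lemma 4.2. If $\Delta(t_l)$ has one strict sign for all $\nu\in(0,\nu^*]$, then $J(s+)-J(s-)$ has that sign for every $s\in S_l$.

*Step 4: Case b).* By (2), $Q_\nu(t_1+)\le-\nu c_T$. Since $K>0$, this gives $\Delta(t_1)<0$.

For $t\in(t_2-u,t_2)$, (3) gives $U_\nu(t+u)=V(t+u)-\nu c_I$. Together with $U_\nu\le V$ and $\rho\ge1/5$, this yields
$$Q_\nu(t_2-)\le r(t_2)-\nu c_T-\beta\nu c_I/5<r(t_2)-\nu c_I=Q_\nu(t_2+).$$
By (3), $\Delta(t_2)>0$. Thus $J$ has dense downward jumps and dense upward jumps in $S$. It is therefore erratic, with $E=S\setminus(\{t_1,t_2\}+\Gamma)$.

*Step 5: Case a).* A run of $n$ tests followed by at most one intervention has discounted consumption at most
$$\frac{1-\beta^n}{1-\beta}\,c_T+\beta^nc_I\le c_I .$$
The bound also covers an infinite run of tests. Following the plan without delay therefore shows that $U_\nu\ge V-\nu c_I$. Hence, for all $\nu\ge0$,
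$$Q_\nu\ge V-\nu(c_T+\beta c_I)\qquad\text{on }(t_1,t_2).\tag{5}$$
Since $c_T+\beta c_I<c_I$, (3) and (5) give $\Delta(t_2)<0$. So $J$ has dense downward jumps in $S$.

It remains to find increases. Let $t\in E$ be regular, with $E$ as in Step 4, and put $\nu=J(t)$, so that $Q_\nu(t)=0$. This value is attained by a strategy that starts with a test and follows the plan until it possibly gives up for good. Regard this strategy as a function of the observations, and let $A_i$ be its value given stage $i$. Every active action has a negative net reward in stage 1, so $A_1<0$. From $(1-\xi(t))A_1+\xi(t)A_2=0$ we get $A_2>0$.

Use the same strategy from $t+\delta$, but give up after $n(\delta)$ periods. The shifted beliefs exceed $t_1$ whenever the original ones do. By Lemma 5.3, they also lie on the same side of $t_2$. The strategy thus respects the plan, and
$$Q_\nu(t+\delta)\ge\bigl(\xi(t+\delta)-\xi(t)\bigr)(A_2-A_1)-O(\beta^{n(\delta)})>0$$
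for all small $\delta>0$. Hence $J(t+\delta)>J(t)$. The regular points of $E$ are dense, so $J$ is erratic.

*Step 6: The competing project.* By Lemma 5.1, $J-\Lambda$ changes sign infinitely often on $S$ for some $\Lambda$, which is necessarily positive. Let $C=\max\{c_T,c_I\}$. Give the second project one live stage, free tests, no waiting costs, the intervention reward $\Lambda C$, and consumption $C$ for both active actions. Its plan is to intervene, and its index is $\Lambda$. The index rule tests the basic project where $J>\Lambda$ and leaves it waiting where $J<\Lambda$. □

Cheap tests thus destroy monotonicity. The size of the violation, however, has a sharp bound.

**Proposition 5.1.** *Consider a project satisfying (A1) and (A2) with $c_T<c_I$. Let $J^1$ be its index when both consumptions are replaced by one. Assume that $J^1$ is increasing with respect to $\le_{lr}$ on the beliefs where the plan is active. Then, for such beliefs,*
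$$J(y)\le\frac{c_I}{c_T}\,J(x)\qquad\text{whenever }y\le_{lr}x .$$
*The basic project with $k_0=0$ satisfies the assumption on $J^1$, and no factor smaller than $c_I/c_T$ is valid for all $\beta$.*

*Proof.* As in Lemma 4.2, the index is the nonnegative price at which the planned action has value zero. At a nonnegative price, this value decreases in both consumptions. Hence $J^1/c_I\le J\le J^1/c_T$, which gives the inequality.

For the basic project with unit consumptions and $\nu\ge0$, run value iteration for (1) from zero. If an iterate is increasing and at most $V$, the next test value is increasing on $(t_1,t_2)$ and at most $V-\nu\le r(t_2)-\nu$ there. So the next iterate is again increasing and at most $V$. It follows that $Q_\nu$, and hence $J^1$, is increasing.

Finally, let $\beta<1-c_T/c_I$. Then $J(t_2)=r(t_2)/c_I$, whereas (5) gives $J(t_2-)\ge r(t_2)/(c_T+\beta c_I)$. The resulting lower bound on the ratio tends to $c_I/c_T$ as $\beta\downarrow0$. □

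Theorem 5.2 of Sieb (2012) asserts the monotonicity of $J^1$. We state it as an assumption because his argument needs the intervention region to be an upper set, which can fail when tests change the stage. For instance, take the intervention rewards $(1,1,2/\beta)$ and a free test whose only effect is to move stage 2 to stage 3. Then intervening is optimal in stage 1 but not in stage 2.

### 5.3 The optimal allocation rule

We now keep (A1)–(A3) and turn to the optimal rule. Let $C=4$, and consider the following five projects without waiting costs.

| Project | $c_T=c_I$ | Description |
|---|---|---|
| 1 | 1 | The basic project with $\eta=0$ |
| 2 | 2 | A job with parameters $\pi_2,h_2,R_2$ |
| 3 | 3 | A job with parameters $\pi_3,h_3,R_3$ |
| 4 | 1 | One live stage, test reward $0$, intervention reward $R_4$ |
| 5 | 4 | One live stage, test reward $6$, intervention reward $0$ |

A *job* with parameters $\pi,h\in(0,1)$ and $R>0$ has three live stages with intervention rewards $0,0,R$. Its test is free. It moves stage 1 to stage 2 with probability $\pi$, moves stage 2 to stage 3 with probability $h$, and otherwise leaves the stage unchanged. It also reveals the new stage. Its transition matrix is upper bidiagonal and its observation matrix is the identity, so the condition on the minors holds.

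At a known stage, the plan of a job is to test in stages 1 and 2 and to intervene in stage 3. The plan of project 4 is to intervene, and that of project 5 is to test forever.

In the *initial state*, all projects are live, both jobs are known to be in stage 1, and project 1 has a belief $t\in S:=(-3,-2)$.

Suppose that a job with parameter $h$ is in stage 2 and is served without interruption. Let $W_h(t)$ be the optimal value of project 1 if it can be served as long as the job lasts, including the period of the job's intervention, and never afterwards. In the unrestricted problem, a free test is at least as good as waiting, so
$$W_h=\max\bigl\{r,\;\beta P[(1-h)W_h+hr^+]\bigr\}.\tag{6}$$
With binding plans, waiting only postpones a positive reward. The job lasts for at least $n\ge1$ further periods with probability $(1-h)^{n-1}$. Therefore, for $t<t_2$,
$$W_h(t)=\frac{\Phi_{\beta(1-h)}(t)}{1-h},\qquad \Phi_\gamma(t):=\mathbb E_t\bigl[\gamma^\sigma r(X_\sigma);\,\sigma<\infty\bigr].\tag{7}$$
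Here $X_n$ denotes the log-odds after $n$ tests, and $\sigma=\inf\{n\ge0:X_n\ge t_2\}$. Since $t+u<0$ on $S$, both versions satisfy
$$0<W_h=\beta(1-h)PW_h\qquad\text{on }S.\tag{8}$$

**Lemma 5.4.** *Consider either version of the allocation problem. Let $h_2,h_3\in(0,1)$, $\lambda>0$ and $m\in\mathbb R$, and put*
$$D=W_{h_2}-\lambda W_{h_3}-m .$$
*The remaining parameters can be chosen so that, in the initial state, every optimal rule tests project 1 if $D(t)>0$ and leaves it waiting if $D(t)<0$.*

*Proof.* Consider job $b\in\{2,3\}$ alone, and charge 6 for each active action. Let $g_b$ be the net value of completing it from stage 2. Any $g_b>0$ can be obtained by choosing $R_b$, and then $R_b-6>g_b$. For small $\varepsilon>0$, choose
$$\pi_2=(1-h_2)\varepsilon,\qquad \pi_3=\lambda\varepsilon/\beta,\qquad \beta\pi_2g_2=3-\varepsilon m,\qquad \beta\pi_3g_3=3 .$$
If $\varepsilon$ is small enough, then $\pi_b\in(0,1)$ and
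$$2<\beta\pi_bg_b<4,\qquad (1-\beta)g_b>1 .\tag{9}$$
The optimal values of the charged job in stages 1, 2 and 3 are thus $0$, $g_b$ and $R_b-6$. Finally, let $(1-\beta)R_4$ exceed the total reward obtainable from all other projects. Every optimal rule then intervenes on project 4 in period 0.

Project 1 contributes at most 1 under any policy, and it contributes zero if it is ignored. Hence an optimal rule never uses an action that loses more than 1 in the system without project 1. We now determine the actions that remain from period 1 on.

At most one of projects 2, 3 and 5 fits into a period, and serving a job displaces the reward 6 of project 5. The value of these three projects is therefore at most $6/(1-\beta)$ plus the values of the two charged jobs. This bound is attained if project 5 is live and at most one job is *started*, that is, in stage 2 or 3. In such states the bound gives the following.

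- If no job is started, every action other than testing project 5 loses at least $6-\max_b\beta\pi_bg_b>1$.
- If only job $b$ is started, every action other than its planned one loses at least $(1-\beta)g_b>1$.

So a started job is completed without interruption, which leaves room for project 1. When no job is started, project 5 occupies the whole capacity forever. These actions agree with the operational plans, so the conclusion holds in both versions.

In period 0, project 4 leaves three resource units. Testing neither job loses more than 1, by (9). If job 3 is tested, project 1 must wait. Apart from the common term $R_4+6\beta/(1-\beta)$, the value of this choice is
$$\beta\pi_3\bigl(g_3+W_{h_3}(t)\bigr)=3+\varepsilon\lambda W_{h_3}(t).$$
If job 2 is tested, one unit remains. Testing project 1 is then strictly better than waiting, by (8). It is also strictly better than intervening, since $r(t)<0$. By (8), the value of this choice is
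$$\beta\pi_2\bigl(g_2+PW_{h_2}(t)\bigr)=3-\varepsilon m+\varepsilon W_{h_2}(t).$$
The second value exceeds the first by $\varepsilon D(t)$. □

It remains to make $D$ change sign infinitely often. For $\tau\in\mathbb R$, put
$$\mathcal O(\tau)=\{\tau-iu+jd:\ i,j\in\mathbb N_0\}\cap(-\infty,\tau).$$
This set is dense in $(-\infty,\tau)$, because $u/d$ is irrational. From each of its points, $j$ downward steps followed by $i$ upward steps form a path that stays below $\tau$ until it ends at $\tau$.

**Lemma 5.5.** *With binding plans, there are $h_2,h_3,\lambda,m$ for which $D$ changes sign infinitely often on $S$.*

*Proof.* Let $0<\gamma<\beta$. We have $\Phi_\gamma=r$ on $[t_2,\infty)$ and $\Phi_\gamma=\gamma P\Phi_\gamma$ below $t_2$. As in Lemma 4.2, $\Phi_\gamma$ has one-sided limits and is continuous outside $t_2+\Gamma$. Below $t_2$ we have $\sigma\ge1$, and hence $\Phi_\gamma\le(\gamma/\beta)\Phi_\beta=(\gamma/\beta)V$. Since $V(t_2)=r(t_2)>0$, the function $\Phi_\gamma$ has a jump $\Delta_\gamma>0$ at $t_2$.

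Let $s=t_2-iu+jd\in\mathcal O(t_2)$. Since $u/d$ is irrational, every path from $s$ to $t_2$ has exactly $i+j$ steps. Iterating the equation for the jumps gives
$$\Phi_\gamma(s+)-\Phi_\gamma(s-)=\gamma^{i+j}\,\omega(s)\,\Delta_\gamma,$$
where $\omega(s)=\mathbb P_s(\sigma<\infty,\ X_\sigma=t_2)$ is positive and does not depend on $\gamma$.

Choose $h_2>h_3$ and put $\gamma_b=\beta(1-h_b)$, so that $\gamma_2<\gamma_3$. For any $\mu>0$, the function $F=\Phi_{\gamma_2}-\mu\Phi_{\gamma_3}$ jumps downward at all but finitely many points of $\mathcal O(t_2)$.

To find increases, condition on the stage:
$$\Phi_\gamma(t)=\xi(t)\,\alpha_2(t)-(1-\xi(t))\,\alpha_1(t),\qquad \alpha_i(t)=\mathbb E_t[\gamma^\sigma\mid\text{stage }i].$$
At a regular point, Lemma 5.3 shows that $\alpha_1$ and $\alpha_2$ have derivative zero. Hence $\Phi_\gamma'=\xi'\,(\alpha_1+\alpha_2)$ there. Choose $n$ with $-3+nu\ge t_2$. Then $(\gamma/5)^n\le\alpha_i\le1$ on $S$. For $\mu<(\gamma_2/5)^n$, the function $F$ has a positive derivative at every regular point of $S$.

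Thus $F$ is erratic on $S$, with $E=S\setminus(t_2+\Gamma)$. Lemma 5.1 and (7) give the claim. □

**Lemma 5.6.** *In the unrestricted problem, there are $h_2,h_3,\lambda,m$ for which $D$ changes sign infinitely often on $S$.*

*Proof.* As a function of $\xi\in[0,1]$, $W_h$ is a supremum of affine functions with values in $[-1,1]$. It is therefore convex and Lipschitz. It vanishes at $\xi=0$, and it is positive for $\xi>0$ because a long run of positive tests is possible. Hence it is strictly increasing.

Let $Y_h=\beta P[(1-h)W_h+hr^+]$ be the value of a test. The function $Y_h-r$ is likewise convex in $\xi$. It is positive for $\xi\le1/2$ and equals $\beta-1$ at $\xi=1$. It therefore has a unique zero, at some log-odds $\tau_h>0$, and its left derivative there is strictly negative. So $W_h=Y_h$ below $\tau_h$, $W_h=r$ above $\tau_h$, and $W_h$ has a corner at $\tau_h$.

Let $h<h'$. Since $W_h\ge W_{h'}\ge r^+$, we have
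$$Y_h-Y_{h'}\ge\beta(h'-h)\,P(W_{h'}-r^+).$$
The right-hand side is positive at $\tau_{h'}$, because $W_{h'}>r^+$ at $\tau_{h'}-d$. Thus $\tau_h>\tau_{h'}$. As $\Gamma$ is countable, we can choose $h_2$ and $h_3$ so that $0$, $\tau_{h_2}$ and $\tau_{h_3}$ lie in three different cosets of $\Gamma$.

Let $\chi_h(t)\ge0$ be the right derivative minus the left derivative of $W_h$ with respect to $t$. Define $\chi$ in the same way for $r^+$. Both functions are bounded, and $\chi$ vanishes except at $0$. We have $\chi_h=0$ above $\tau_h$. Since $\rho$ is smooth, (6) gives
$$\chi_h=\beta P[(1-h)\chi_h+h\chi]\qquad\text{below }\tau_h .$$
Following paths backwards from $\tau_h$, we obtain $\chi_h>0$ on $\mathcal O(\tau_h)$. On any coset other than $\Gamma$ and $\tau_h+\Gamma$, the supremum of $\chi_h$ is at most $\beta$ times itself, so $\chi_h$ vanishes there.

Consequently, at every point of $\mathcal O(\tau_{h_2})$ the function $W_{h_2}$ has a corner while $W_{h_3}$ is differentiable. On $\mathcal O(\tau_{h_3})$ the roles are reversed. Both sets are dense in $S$. Lemma 5.2, applied in the coordinate $\xi$, gives the claim. □

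We can now state the result for the optimal rule.

**Theorem 5.2.** *Let $\beta\in(0,1)$, and consider either the problem with binding plans or the unrestricted problem. There is a system with capacity 4 and five projects that has the following properties.*

*a) Every project has at most three live stages and satisfies (A1), (A2) and $c_T=c_I$. Project 1 is the basic project with free tests.*

*b) Let the belief of project 1 run through $(-3,-2)$ while the other projects are in fixed, known stages. Then every optimal allocation rule has infinitely many action regions, alternating between waiting and testing for project 1.*

*Proof.* Choose $h_2,h_3,\lambda,m$ by Lemma 5.5 or Lemma 5.6, according to the version, and apply Lemma 5.4. □

In these systems the index of project 1 is increasing, by Proposition 5.1. The index rule therefore has the simple form described by Sieb along the very segment on which every optimal rule switches infinitely often.

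## 6 Conclusion

The three-region property of the index rule depends on the absence of waiting costs and on tests being at least as demanding as interventions. If either assumption is removed, the number of regions can be infinite, even for a stable project with two hidden stages and a binary test. With cheap tests and no waiting costs, an index that is monotone for equal consumptions remains monotone up to the sharp factor $c_I/c_T$. For the optimal allocation rule, all of the assumptions together do not imply a finite number of regions.

The parameters of the competing projects come from nested choices, and we do not claim that infinitely many regions are typical. Nor do the examples quantify the reward lost by using a simple rule. Theorem 5.2 uses projects of different sizes, as well as one project whose tests earn a positive reward. It would be interesting to know whether an optimal rule can need infinitely many regions when every active action consumes exactly one of $C\ge2$ resource units.
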